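\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ARC}{\mathcal{R}_{\mathcal{S}}(\tilde{\mathcal{H}})}
\newcommand{\ip}[1]{\langle\sigma,#1\rangle}

\title{Adversarial Rademacher Complexity of Deep Neural Networks without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial Rademacher complexity (ARC) controls the gap between the robust training risk and the robust test risk of a model. \citet{xiao2026} gave the first bound on the ARC of deep neural networks, by covering the weight matrices at every scale and applying Dudley's chaining theorem. We prove their bound without covers and without chaining. For each choice of the random signs, we pick the pair of networks at which the Rademacher sum attains its own H\"older constant. Two randomly drawn networks can stand in for this pair at the cost of a constant factor, and one exponential moment then finishes the proof. The whole argument takes about a page, and its only probabilistic tools are Jensen's inequality and $\cosh x\le e^{x^2/2}$. It gives the Frobenius norm, $(1,\infty)$-norm and multi-class bounds together, each with one third of the original constant.
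\end{abstract}

\noindent\textbf{Keywords:} Rademacher Complexity, Robust Generalization, Deep Networks, Maximal Inequalities

\section{Introduction}

A deep neural network (DNN) can be trained to resist small perturbations of its training data and still fail on perturbed test data \citep{madry2018}. \citet{khim2018} and \citet{yin2019} bounded this gap by the Rademacher complexity of the worst-case loss, now called adversarial Rademacher complexity (ARC). They estimated it for linear models. \citet{awasthi2020} treated two layers, and \citet{xiao2026}, in work first posted in 2022, treated arbitrary depth.

For a depth-$l$ network with $N$ weights and $n$ samples, the bound of \citet{xiao2026} is a product of norms times $\sqrt{N\log(3l)/n}$. The network enters their proof through an elementary perturbation estimate. The remaining work is to turn that estimate into a bound on a supremum, with no logarithm of $n$ and only a logarithm of $l$. This leads to the following question:
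\begin{center}
\emph{Can the full bound be obtained from a single elementary estimate?}
\end{center}
The existing arguments for the exact adversarial loss are of two types, summarized in Table~\ref{tab:methods}.

\begin{table}[t]\small
\centering
\caption{Three ways to pass from a weight perturbation estimate to a bound on ARC.}
\label{tab:methods}
\begin{tabular}{llll}
\toprule
& Construction & Probabilistic Tool & Extra Factor\\
\midrule
Type 1 & One cover & Maximum over a finite class & $\sqrt{\log n}$\\
Type 2 & A cover at every scale & Dudley's chaining theorem & None\\
This paper & One extremal pair & One exponential moment & None\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Type 1: A Cover at One Scale.} One rounds the weights to a finite net and bounds the maximum over the net. This is elementary, but the mesh has to shrink as $n$ grows. The price is a factor $\sqrt{\log n}$, as in the two-layer bound of \citet{awasthi2020}.

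\paragraph{Type 2: Covers at All Scales.} One builds a net for every mesh size, estimates its cardinality, invokes the chaining theorem of \citet{dudley1967}, and evaluates an entropy integral. This is how \citet{xiao2026} avoid the extra factor. To our knowledge, all existing derivations of their bound rest on chaining.

\medskip
Our proof has two short steps. Lemma~\ref{lem:pair} bounds the Rademacher complexity of a set, provided that a random point of the set lands near any prescribed point with reasonable probability. Its proof looks at just one pair of points. Lemma~\ref{lem:copy} checks this condition for a network with uniformly random weights.

\paragraph{Main Result.} Consider depth-$l$ networks with layer widths $h_0=d,h_1,\dots,h_l$, an $L_\rho$-Lipschitz activation vanishing at zero, and weights $\|W_j\|_F\le M_j$. Suppose that the loss is $L_\phi$-Lipschitz, that the samples have $\ell_p$ norm at most $B$, and that the attack has $\ell_p$ radius $\epsilon$. Then
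\[
\text{ARC}\ \le\ \frac{8L_\phi}{\sqrt n}\max\{1,d^{\frac12-\frac1p}\}(B+\epsilon)L_\rho^{l-1}\sqrt{\sum_{j=1}^l h_jh_{j-1}\log(3l)}\ \prod_{j=1}^lM_j .
\]
This is the main theorem of \citet{xiao2026}, with $8$ in place of $24$. The complete proof is in Appendix~\ref{app:proofs} and uses none of the results cited in this paper.

\section{Related Work}

\paragraph{Adversarial Rademacher Complexity.} \citet{mustafa2022} bound the ARC of DNNs by covering the perturbation set. \citet{xiao2024} combine uniform covers, Maurey sparsification and Dudley's integral to obtain a different bound, in terms of spectral and entrywise $\ell_1$ norms. Covers and Dudley's integral are also the tools in the recent two-layer analysis of \citet{lunk2026}.

\paragraph{Lipschitz Parameterizations.} Replacing one layer at a time is a standard way to compare two networks. It appears in \citet{long2020} for the standard loss and in \citet{xiao2026} for the adversarial loss, and we repeat it in Lemma~\ref{lem:copy}. \citet{long2020} also state a generalization bound for arbitrary Lipschitz-parameterized classes, which they derive from covering numbers and cited empirical process inequalities. The shrunken copy of a convex set in Lemma~\ref{lem:copy} is the device used by \citet{blum1999} to analyze universal portfolios.

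\paragraph{Suprema of Random Processes.} Up to its constant, the statement of Lemma~\ref{lem:pair} follows from \citet{dudley1967}, or from the majorizing measure bound of \citet{fernique1975}. Our contribution is its direct proof. We have not seen that proof elsewhere, but its ingredients have clear precedents. Controlling a function by a double integral of its difference quotients is the idea of \citet{garsia1970}. Their proof passes through a sequence of scales, as does that of \citet{bednorz2007} on metric spaces. Choosing points that attain a H\"older seminorm, and absorbing a fraction of that seminorm, are familiar steps in elliptic regularity \citep{simon1997}. The final exponential moment calculation is the one in the finite class lemma of \citet{massart2000}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Adversarial Rademacher Complexity}

Fix a sample $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\R^d$, a loss $\ell$, and nonempty perturbation sets $\B(x_i)\subset\R^d$. For a family of models $\{f_W:W\in\W\}$, the adversarial hypothesis class $\tilde{\mathcal H}$ consists of the functions
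\[
\tilde h_W(x,y)=\sup_{x'\in\B(x)}\ell(f_W(x'),y),\qquad W\in\W .
\]
With $\sigma$ uniform on $\{-1,1\}^n$, the ARC is
\[
\ARC=\frac1n\,\E_\sigma\sup_{W\in\W}\sum_{i=1}^n\sigma_i\tilde h_W(x_i,y_i).
\]
An $\ell_p$ attack, $1\le p\le\infty$, is the case $\B(x)=\{x':\|x'-x\|_p\le\epsilon\}$. We write $\|X\|_{p,\infty}=\max_i\|x_i\|_p$. Logarithms are natural.

\subsection{Function Class}

For $W=(W_1,\dots,W_l)$ with $W_j\in\R^{h_j\times h_{j-1}}$ and $h_0=d$, let
\[
f_W(x)=W_l\,\rho(W_{l-1}\,\rho(\cdots\rho(W_1x)\cdots)).
\]
The activation $\rho$ acts on each coordinate, is $L_\rho$-Lipschitz, and has $\rho(0)=0$. Fix $q\in[1,\infty]$, and let $\|\cdot\|_{q\to q}$ be the operator norm induced by $\ell_q$. We assume the following.
\begin{itemize}
\item[(A1)] The weight set $\W$ is compact and convex, of dimension $N\ge1$, and $\|W_j\|_{q\to q}\le M_j$ for all $W\in\W$ and all $j$.
\item[(A2)] Every $x'\in\bigcup_i\B(x_i)$ has $\|x'\|_q\le\tilde B$.
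\item[(A3)] The loss satisfies $|\ell(u,y)-\ell(v,y)|\le L_\phi\|u-v\|_q$ for all $u,v,y$.
\end{itemize}
The scale of the problem is
\[
\Lambda=L_\phi\,\tilde B\,L_\rho^{l-1}\prod_{j=1}^lM_j .
\]
If $\Lambda=0$, the losses do not depend on $W$ and the ARC is zero. We therefore assume $\Lambda>0$.

\section{Main Challenges in Bounding ARC without Covers}

Collect the adversarial losses of a network in one normalized vector,
\begin{equation}\label{eq:a}
a(W)=\frac{1}{2\Lambda\sqrt n}\bigl(\tilde h_W(x_i,y_i)\bigr)_{i=1}^n,
\qquad\text{so that}\qquad
\ARC=\frac{2\Lambda}{\sqrt n}\,\E_\sigma\sup_{t\in a(\W)}\ip{t}.
\end{equation}
The maximizer depends on $\sigma$, and we would like to replace it by a nearby point drawn independently of $\sigma$. The obstacle is that $t\mapsto\ip{t}$ has Lipschitz constant $\sqrt n$. If we use this constant to control the error, ``nearby'' must depend on $n$, and the logarithm of Type~1 appears.

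\subsection{Extremal Pairs}

We control the error instead by the quantity that we are trying to bound. For fixed $\sigma$, let $H$ be the $\frac12$-H\"older constant of $t\mapsto\ip{t}$ on the set in question. Call $(s,t)$ an \emph{extremal pair} if it attains this constant, that is, $\ip{s-t}=H\sqrt r$ with $r=\|s-t\|_2>0$. Moving each endpoint by at most $r/16$ changes the increment by at most
\[
2H\sqrt{r/16}=\tfrac12H\sqrt r .
\]
So half of the increment survives, whatever the value of $n$. If $r$ is small, a random pair is less likely to land this close, but the slope $H/\sqrt r$ that it detects is larger. The gain in slope outweighs the loss in probability, and we obtain the following lemma.

\begin{lemma}[Extremal Pair Bound]\label{lem:pair}
Let $T\subset\R^n$ be compact with Euclidean diameter at most $1$, and let $N,l\ge1$. Suppose that a random point $A$ of $T$ satisfies
\begin{equation}\label{eq:ball}
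\PP(\|A-t\|_2\le r)\ge(r/l)^N\qquad\text{for all }t\in T\text{ and }0<r\le1 .
\end{equation}
Then $\E_\sigma\max_{t\in T}\ip{t}\le\frac94\sqrt{N\log(16l)}$.
\end{lemma}

\subsection{Shrunken Copies of the Weight Set}

It remains to find the random point. Shrink $\W$ by a factor $\tau$ toward any one of its elements. The copy lies in $\W$ and occupies a fraction $\tau^N$ of its volume. For small $\tau$, all networks in the copy have nearly the same output at every admissible input, so they have nearly the same adversarial loss.

\begin{lemma}[Random Weights]\label{lem:copy}
Assume (A1)--(A3), and let $U$ be uniform on $\W$ with respect to $N$-dimensional volume. Then $T=a(\W)$ is compact, its diameter is at most $1$, and $A=a(U)$ satisfies \eqref{eq:ball}.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\section{Bounds for Adversarial Rademacher Complexity}

Substituting the two lemmas into \eqref{eq:a} gives the general bound.

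\begin{theorem}[Operator Norm Bound]\label{thm:main}
Under (A1)--(A3),
\[
\ARC\le\frac92\,\Lambda\sqrt{\frac{N\log(16l)}{n}}\le8\,\Lambda\sqrt{\frac{N\log(3l)}{n}} .
\]
\end{theorem}

The three upper bounds of \citet{xiao2026} are special cases. In each of them the attack is an $\ell_p$ attack of radius $\epsilon$.

\subsection{Binary Classification}

Let $h_l=1$, $y\in\{-1,1\}$, and $\ell(u,y)=\phi(yu)$ for an $L_\phi$-Lipschitz function $\phi$.

\begin{corollary}[Frobenius Norm Bound]\label{cor:fro}
For $\W=\{W:\|W_j\|_F\le M_j\text{ for all }j\}$,
\[
\ARC\le\frac{8L_\phi}{\sqrt n}\max\{1,d^{\frac12-\frac1p}\}(\|X\|_{p,\infty}+\epsilon)L_\rho^{l-1}\sqrt{\sum_{j=1}^lh_jh_{j-1}\log(3l)}\ \prod_{j=1}^lM_j .
\]
\end{corollary}

\begin{corollary}[$(1,\infty)$-Norm Bound]\label{cor:inf}
Let $\|W_j\|_{1,\infty}$ be the largest $\ell_1$ norm of a row of $W_j$. For $\W=\{W:\|W_j\|_{1,\infty}\le M_j\text{ for all }j\}$,
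\[
\ARC\le\frac{8L_\phi}{\sqrt n}(\|X\|_{p,\infty}+\epsilon)L_\rho^{l-1}\sqrt{\sum_{j=1}^lh_jh_{j-1}\log(3l)}\ \prod_{j=1}^lM_j .
\]
\end{corollary}

\paragraph{Comparison with the Original Bounds.} \citet{xiao2026} have the constant $24$ in both statements. They write the second without $L_\phi$, which corresponds to $L_\phi=1$. They also assume $0\in\tilde{\mathcal H}$, which we do not need. By Theorem~\ref{thm:main}, Corollary~\ref{cor:fro} holds unchanged for the larger class in which $M_j$ bounds only the spectral norm. If weights are shared, as in a convolutional layer, then $N$ counts only the free parameters.

\subsection{Multi-Class Classification}

Let $h_l=K\ge2$, $y\in\{1,\dots,K\}$ and $\gamma>0$. We use the ramp loss of the margin,
\[
\ell(u,y)=\phi_\gamma\Bigl(u_y-\max_{y'\ne y}u_{y'}\Bigr),\qquad \phi_\gamma(z)=\min\{1,\max\{0,1-z/\gamma\}\}.
\]

\begin{corollary}[Multi-Class Bound]\label{cor:multi}
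For $\W=\{W:\|W_j\|_F\le M_j\text{ for all }j\}$,
\[
\ARC\le\frac{16}{\gamma\sqrt n}\max\{1,d^{\frac12-\frac1p}\}(\|X\|_{p,\infty}+\epsilon)L_\rho^{l-1}\sqrt{\sum_{j=1}^lh_jh_{j-1}\log(3l)}\ \prod_{j=1}^lM_j .
\]
\end{corollary}

The corresponding constant in \citet{xiao2026} is $48$.

\section{Conclusion}

\paragraph{Limitation.} We simplify the proof and lower the constant, but the order of the bound is unchanged. It still contains the number of weights and a product of norms, and it does not close the gap in depth and width to the lower bound of \citet{xiao2026}. Lemma~\ref{lem:pair} relies on the polynomial estimate \eqref{eq:ball}, so it does not replace chaining for nonparametric classes.

\medskip
The ARC bound for deep networks follows from two observations. A network with random weights is close to any given network with probability polynomial in the distance, and half of the increment at an extremal pair survives a small move of its endpoints. Neither observation requires a cover or the choice of an adversarial example.

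\begin{thebibliography}{99}\small

\bibitem[Awasthi et al.(2020)]{awasthi2020}
P.~Awasthi, N.~Frank, and M.~Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. In \emph{ICML}, 2020.

\bibitem[Bednorz(2007)]{bednorz2007}
W.~Bednorz. H\"older continuity of random processes. arXiv:math/0703545, 2007.

\bibitem[Blum and Kalai(1999)]{blum1999}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Dudley(1967)]{dudley1967}
R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1:290--330, 1967.

\bibitem[Fernique(1975)]{fernique1975}
X.~Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IV}, Lecture Notes in Mathematics 480. Springer, 1975.

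\bibitem[Garsia et al.(1970)]{garsia1970}
A.~M. Garsia, E.~Rodemich, and H.~Rumsey, Jr. A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana University Mathematics Journal}, 20:565--578, 1970.

\bibitem[Khim and Loh(2018)]{khim2018}
J.~Khim and P.-L. Loh. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.

\bibitem[Long and Sedghi(2020)]{long2020}
P.~M. Long and H.~Sedghi. Generalization bounds for deep convolutional neural networks. In \emph{ICLR}, 2020.

\bibitem[Lunk et al.(2026)]{lunk2026}
Y.~Lunk, A.~Y. Krasnopolsky, D.~Garreau, and L.~Bungert. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666, 2026.

\bibitem[Madry et al.(2018)]{madry2018}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.

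\bibitem[Massart(2000)]{massart2000}
P.~Massart. Some applications of concentration inequalities to statistics. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 9:245--303, 2000.

\bibitem[Mustafa et al.(2022)]{mustafa2022}
W.~Mustafa, Y.~Lei, and M.~Kloft. On the generalization analysis of adversarial learning. In \emph{ICML}, 2022.

\bibitem[Simon(1997)]{simon1997}
L.~Simon. Schauder estimates by scaling. \emph{Calculus of Variations and Partial Differential Equations}, 5:391--407, 1997.

\bibitem[Xiao et al.(2024)]{xiao2024}
J.~Xiao, R.~Sun, Q.~Long, and W.~J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. In \emph{COLT}, 2024.

\bibitem[Xiao et al.(2026)]{xiao2026}
J.~Xiao, Y.~Fan, R.~Sun, and Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. \emph{Journal of Machine Learning Research}, 27, 2026. First version: arXiv:2211.14966, 2022.

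\bibitem[Yin et al.(2019)]{yin2019}
D.~Yin, K.~Ramchandran, and P.~Bartlett. Rademacher complexity for adversarially robust generalization. In \emph{ICML}, 2019.

\end{thebibliography}

\appendix

\section{Proofs of Technical Results}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pair}}

\begin{proof}
Take $A$ and a copy $A'$ of it such that $A,A',\sigma$ are independent. Let $\xi=(A-A')/\|A-A'\|_2$, with $\xi=0$ if $A=A'$. Put
\[
\lambda=2\sqrt{N\log(16l)},\qquad
I(\sigma)=\E_\xi\,e^{\lambda\ip{\xi}},\qquad
H(\sigma)=\max_{s,t\in T}\frac{\ip{s-t}}{\sqrt{\|s-t\|_2}} .
\]
The quotient is read as $0$ when $s=t$. It is then continuous, so the maximum exists. Since $\xi$ is symmetric, Jensen's inequality gives $I\ge1$. We claim that, for every $\sigma$,
\begin{equation}\label{eq:key}
\tfrac49\lambda H\le\log I+2N\log(16l).
\end{equation}

This is clear if $H=0$. Otherwise let $(s,t)$ attain $H$, and let $r=\|s-t\|_2\in(0,1]$. By \eqref{eq:ball}, with probability at least $(r/(16l))^{2N}$ both $\|A-s\|_2$ and $\|A'-t\|_2$ are at most $r/16$. On this event $\|A-A'\|_2\le9r/8$, and the definition of $H$ gives
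\[
\ip{A-A'}=\ip{s-t}-\ip{s-A}-\ip{A'-t}\ge H\sqrt r-2H\sqrt{r/16}=\tfrac12H\sqrt r .
\]
Thus $\ip{\xi}\ge4H/(9\sqrt r)$ on this event, and
\[
I\ge\Bigl(\frac r{16l}\Bigr)^{2N}\exp\Bigl(\frac{4\lambda H}{9\sqrt r}\Bigr),
\qquad\text{that is,}\qquad
\tfrac49\lambda H\le\sqrt r\,\log I+2N\sqrt r\,\log\frac{16l}{r}.
\]
Both terms on the right are nondecreasing in $r\in(0,1]$, because $I\ge1$ and $16l\ge e^2$. Replacing $r$ by $1$ proves \eqref{eq:key}.

Now average over $\sigma$. As $\|\xi\|_2\le1$, we have $\E_\sigma I=\E_\xi\prod_i\cosh(\lambda\xi_i)\le e^{\lambda^2/2}$. By \eqref{eq:key} and Jensen's inequality, $\frac49\lambda\,\E_\sigma H\le\lambda^2/2+2N\log(16l)=\lambda^2$. Finally, $\sigma$ is symmetric and $T$ has diameter at most $1$, so
\[
2\,\E_\sigma\max_{t\in T}\ip{t}=\E_\sigma\max_{s,t\in T}\ip{s-t}\le\E_\sigma H\le\tfrac94\lambda=\tfrac92\sqrt{N\log(16l)} .\qedhere
\]
\end{proof}

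\subsection{Proof of Lemma~\ref{lem:copy}}

\begin{proof}
Let $V,W\in\W$, let $\delta=\max_j\|V_j-W_j\|_{q\to q}/M_j$, and let $\|x'\|_q\le\tilde B$. In the $\ell_q$ norm, $\rho$ is $L_\rho$-Lipschitz, the $j$-th matrix is $M_j$-Lipschitz, and both fix the origin. So $f_V(x')$ and $f_W(x')$ have norm at most $\Lambda/L_\phi$.

Turn $W$ into $V$ one layer at a time. Replacing layer $j$ changes the output by at most
\[
\underbrace{L_\rho^{l-j}\prod_{k>j}M_k}_{\text{later layers}}\ \cdot\ \delta M_j\ \cdot\ \underbrace{\tilde BL_\rho^{j-1}\prod_{k<j}M_k}_{\text{input to layer }j}=\frac{\delta\Lambda}{L_\phi}.
\]
Hence $|\ell(f_V(x'),y)-\ell(f_W(x'),y)|\le\Lambda\min\{2,l\delta\}$. Since $|\sup g-\sup g'|\le\sup|g-g'|$ for bounded functions $g,g'$, the adversarial losses at each sample differ by at most the same amount. Therefore
\begin{equation}\label{eq:lip}
\|a(V)-a(W)\|_2\le\min\{1,\,l\delta/2\}.
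\end{equation}
In particular $a$ is continuous, and $T$ is compact with diameter at most $1$.

Fix $W\in\W$ and $r\in(0,1]$, and put $\tau=r/l$. By convexity, $(1-\tau)W+\tau\W$ is a subset of $\W$, and it contains $U$ with probability $\tau^N$. Every $V$ in this subset has $\delta\le2\tau$, so $\|a(V)-a(W)\|_2\le r$ by \eqref{eq:lip}. This proves \eqref{eq:ball}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:fro}--\ref{cor:multi}}

\begin{proof}
Lemmas~\ref{lem:pair} and~\ref{lem:copy} and Eq.~\eqref{eq:a} give the first inequality of Theorem~\ref{thm:main}. The second holds because $16l\le(3l)^3$ and $\frac92\sqrt3<8$.

In each corollary, $\W$ is a product of norm balls. It is therefore compact and convex, with $N=\sum_jh_jh_{j-1}$. Every perturbed sample satisfies $\|x'\|_p\le\|X\|_{p,\infty}+\epsilon$.

For Corollary~\ref{cor:fro}, take $q=2$, and use $\|W_j\|_{2\to2}\le\|W_j\|_F$ and $\|x'\|_2\le\max\{1,d^{1/2-1/p}\}\|x'\|_p$. For Corollary~\ref{cor:inf}, take $q=\infty$, and use $\|W_j\|_{\infty\to\infty}=\|W_j\|_{1,\infty}$ and $\|x'\|_\infty\le\|x'\|_p$. For Corollary~\ref{cor:multi}, argue as for Corollary~\ref{cor:fro}. Here $u_y$ and $\max_{y'\ne y}u_{y'}$ are each $1$-Lipschitz in $u$, so (A3) holds with $L_\phi=2/\gamma$.
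\end{proof}

\section{Discussion on the Existing Proof}

\paragraph{What Is Shared.} The layer replacement estimate behind \eqref{eq:lip} and the comparison of $\ell_p$ norms are those of \citet{xiao2026}. Their intermediate adversarial example is a point that witnesses the inequality $|\sup g-\sup g'|\le\sup|g-g'|$. The layer estimate is uniform in the input, so the inequality suffices and no witness is needed.

\paragraph{What Is Removed.} From this estimate, the original proof takes four further steps:
\begin{itemize}
\item It cites the volumetric bound on the covering number of a norm ball.
\item It chooses a radius for each layer and multiplies the layer covers.
\item It cites Dudley's theorem, whose proof applies the finite class lemma at each of a sequence of scales and sums the results.
\item It estimates the resulting entropy integral.
\end{itemize}
The first two steps are replaced by the fact that shrinking a set by $\tau$ multiplies its volume by $\tau^N$. The last two, including the proof of Dudley's theorem, are replaced by the pointwise inequality \eqref{eq:key} and its average over $\sigma$.

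\end{document}
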